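# Relaxed Wasserstein for All Generators at Once, with Applications to Random Matching and Empirical Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Relaxed Wasserstein (RW) divergence is an optimal transport cost built from a convex generator. We ask how large the divergence between a sample and its population can be if the generator is chosen after the sample is seen. For densities bounded above and below on a cube, we show that the expected supremum over all 1-Lipschitz convex generators has order $1/n$, $(\log n)/n$ and $n^{-2/d}$ in dimensions $1$, $2$ and $d\ge3$. These are the rates of the quadratic generator alone. In the plane this strengthens the Ajtai–Komlós–Tusnády theorem: one coupling attains its rate for all these Bregman costs simultaneously. The proof rests on a deterministic theorem that reduces a Sobolev inequality in an arbitrary Hessian metric to Euclidean inequalities on triangles. We also obtain the sharp remainder in the linearization of the empirical quadratic transport cost, uniformly over all target distributions in a ball.

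## 1 Introduction

Optimal transport with a Bregman cost $D_\phi$ was studied by Carlier and Jimenez (2007), and its geometry by Kainth et al. (2023). Guo et al. (2018) proposed it as a statistical divergence, the RW divergence $W_{D_\phi}$. They bound $W_{D_\phi}(\mathbb P_n,\mathbb P)$ for an empirical distribution $\mathbb P_n$ and a fixed generator $\phi$, with a constant proportional to $\sup\|\nabla^2\phi\|$. They also suggest selecting $\phi$ from the data. A selected generator, however, may concentrate its curvature exactly where the sample is least representative. How much can this cost?

In this paper, we show that it costs only a constant factor, with no bound on the curvature (Theorem 3.1). The plane is the critical case, and there we also prove a concentration inequality (Theorem 3.2). It follows that one coupling of $\mathbb P_n$ and $\mathbb P$ serves all generators (Corollary 4.1), and that the empirical quadratic transport cost can be linearized at all targets at once (Corollary 4.2).

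For a fixed smooth generator the rates are known. The planar logarithm is due to Ajtai et al. (1984), and its constant for the quadratic cost to Ambrosio et al. (2019). Manole et al. (2024) transfer the quadratic rates to smooth, strongly convex Brenier potentials. Xu (2026) obtains the planar expansion through its constant term for a fixed smooth potential.

Two existing methods give bounds that are uniform in $\phi$. The first is chaining over convex functions (Chizat et al., 2020; Manole and Niles-Weed, 2024). The second uses a coupling that minimizes the largest displacement (Leighton and Shor, 1989; Shor and Yukich, 1991; García Trillos and Slepčev, 2015); see Remark 1. The resulting bounds on $\mathbb E\sup_\phi W_{D_\phi}(\mathbb P_n,\mathbb P)$ compare as follows.

| | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|
| Chaining | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}\log n$ |
| Largest displacement | $(\log n)^{3/2}/n$ | $(\log n/n)^{2/3}$ | $(\log n/n)^{1/2}$ |
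| This paper (sharp) | $(\log n)/n$ | $n^{-2/3}$ | $n^{-1/2}$ |

To our knowledge the result is new in these three dimensions. The case $d=1$ is elementary, and chaining already gives the right order for $d\ge5$.

The main new tool is Theorem 3.5. Where the Hessian of a planar convex function is moderate, Euclidean estimates apply. Where it is large, it must be nearly of rank one, since its determinant has bounded integral. That region can be cut into thin triangles on which the function is almost affine. After rescaling each triangle, we meet the same problem with at most half the total weight.

Section 2 collects preliminaries. Section 3 states and proves the main theorems. Section 4 gives the applications, and Section 5 discusses what remains open.

## 2 Background

### 2.1 Notations

Let $\mathcal X=[0,1]^d$. The distribution $\mathbb P$ has a density on $\mathcal X$ with values in $[a,b]\subset(0,\infty)$, and $\mathbb P_n$ is the empirical distribution of $n\ge2$ independent draws from it. Constants implied by $\lesssim$ and $\asymp$ depend only on $d,a,b$.

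We write $\mu(g)=\int g\,d\mu$, and $\Pi(\mu,\mathbb P)$ for the set of couplings. The usual Wasserstein distances are $W_p$. The volume of a set $\omega$ is $|\omega|$, the Lebesgue mean of $g$ over it is $g_\omega$, and $B(x,\rho)$ is an open ball. We fix a smooth radial probability density $\eta$ that is positive exactly on $B(0,1)$, and put $\eta_\epsilon=\epsilon^{-d}\eta(\cdot/\epsilon)$.

Let $\mathcal C$ be the class of convex 1-Lipschitz functions on $\mathbb R^d$. Let $\mathcal S$ be the class of smooth functions $\Phi$ on $\mathbb R^d$ with $\nabla^2\Phi\succ0$ and $|\nabla\Phi(x)|\le2+|x|$.

### 2.2 Relaxed Wasserstein Divergence

**Definition 2.1** (Guo et al., 2018). *For a convex $\phi$ and a distribution $\mu$ on $\mathcal X$,*
$$W_{D_\phi}(\mu,\mathbb P)=\inf_{\pi\in\Pi(\mu,\mathbb P)}\int D_\phi\,d\pi,\qquad D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle .$$

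Since $\mathbb P$ has a density, we need not assume that $\phi$ is differentiable. For every coupling,
$$\Big|\int(D_\phi-D_{\phi'})\,d\pi\Big|\le2\|\phi-\phi'\|_{L^\infty(\mathcal X)}+\sqrt d\,\|\nabla\phi-\nabla\phi'\|_{L^1(\mathbb P)}.\tag{1}$$
The right side vanishes as the convex function $\phi'$ tends to $\phi$ locally uniformly. Suprema over $\mathcal C$ may therefore be restricted to a countable set of smooth functions.

### 2.3 Height and Energy

For a convex function $F$, the Hessian $\nabla^2F$ and the Laplacian $\Delta F$ are nonnegative measures. So is the Monge–Ampère measure $\omega\mapsto|\partial F(\omega)|$, which is weakly continuous under locally uniform convergence of $F$ (Figalli, 2017).

**Definition 2.2.** *The height of a convex $F$ on a set $\omega$ is*
$$H_F(\omega)=\sup\{\langle q-q',x-x'\rangle:\ x,x'\in\omega,\ q,q'\in\partial F(\omega)\}.$$
*For smooth $g,\Phi$ with $\nabla^2\Phi\succ0$, the energy of $g$ on $\omega$ is*
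$$\mathcal E_\Phi(g;\omega)=\int_\omega\langle\nabla g,(\nabla^2\Phi)^{-1}\nabla g\rangle\,dx.$$

An affine change of variables preserves heights and multiplies energies by its Jacobian. We write $\mathcal E(\omega)$ when $g$ and $\Phi$ are understood. Since $\nabla^2\Phi\preceq(\Delta\Phi)I$,
$$|\nabla g|^2\le\Delta\Phi\,\langle\nabla g,(\nabla^2\Phi)^{-1}\nabla g\rangle,\qquad \int_\omega|\nabla g|\le\big(\Delta\Phi(\omega)\,\mathcal E(\omega)\big)^{1/2}.\tag{2}$$

**Lemma 2.1.** *For a convex $F$ on $\mathbb R^d$,*
$$\operatorname{diam}\partial F(B(x,\rho))\lesssim\rho^{1-d}\Delta F(B(x,4\rho)),\qquad H_F(B(x,\rho))\lesssim\rho^{2-d}\Delta F(B(x,4\rho)).$$
*If $d=2$ and $O$ is an open ellipse with semiaxes $\rho,\theta\rho$ along orthonormal directions $e_1,e_2$, then*
$$H_F(O)\lesssim\theta^{-1}\partial_{11}F(4O)+\theta\,\partial_{22}F(4O),\tag{3}$$
*where $4O$ is the concentric dilate.*

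*Proof.* Subtract a supporting plane, so that $F\ge0=F(x)$. Let $m(t)$ be the mean of $F$ on $\partial B(x,t)$. Subgradients on $B(x,\rho)$ have norm at most $\rho^{-1}\sup_{B(x,2\rho)}F$, which is $\lesssim m(3\rho)/\rho$ by subharmonicity. The function $m$ is convex and $m(0)=0$. Hence, for almost every $t\in(3\rho,4\rho)$,
$$m(3\rho)/(3\rho)\le m'(t)=c_d\,t^{1-d}\Delta F(B(x,t)).$$
This gives the first two bounds. Mapping $O$ to a disc gives (3). $\square$

**Lemma 2.2.** *For every planar triangle $T$, $\ \|g-g_T\|_{L^2(T)}^2\lesssim H_\Phi(T)\,\mathcal E_\Phi(g;T)$.*

*Proof.* By affine invariance, take $T$ equilateral of side one. The divergence theorem gives $\Delta\Phi(T)\lesssim\operatorname{diam}\nabla\Phi(T)\lesssim H_\Phi(T)$. Combine (2) with the Sobolev–Poincaré inequality $\|g-g_T\|_{L^2(T)}\lesssim\int_T|\nabla g|$. $\square$

## 3 Maximal Relaxed Wasserstein Divergence

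**Definition 3.1.** *The maximal RW divergence is $\overline W(\mu,\mathbb P)=\sup_{\phi\in\mathcal C}W_{D_\phi}(\mu,\mathbb P)$.*

**Remark 1.**

1. Some member of $\mathcal C$ equals $|x|^2/(2\sqrt d)$ on $\mathcal X$, so $\overline W\gtrsim W_2^2$.
2. If $|x-y|<\rho\le 2\sqrt d$, then $D_\phi(x,y)\le H_\phi(B(y,\rho))$. By Lemma 2.1, the integral of this height over $y\in\mathcal X$ is $\lesssim\rho^2$. Thus $\overline W\lesssim W_\infty^2$.
3. There is no bound $\overline W\lesssim W_2^2$, even for bounded densities. Let $\mathbb P$ be uniform. Obtain $\mu$ by shifting half of the mass in the slab $\frac12-\epsilon<x_1<\frac12$ to the right by $\epsilon$. Then $W_2^2\le\epsilon^3/2$, while $\phi=(x_1-\frac12)_+$ gives $\overline W\ge\epsilon^2/12$.

**Theorem 3.1** (Sharp Moment Estimate). *For $n\ge2$,*
$$\mathbb E\,\overline W(\mathbb P_n,\mathbb P)\asymp\tau_d(n):=\begin{cases}1/n,&d=1,\\ (\log n)/n,&d=2,\\ n^{-2/d},&d\ge3.\end{cases}$$

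**Theorem 3.2** (Concentration in the Plane). *Let $d=2$ and $t\ge0$. With probability at least $1-e^{-t}$,*
$$\overline W(\mathbb P_n,\mathbb P)\lesssim\frac{\log n+t}{n}.$$

We first reduce both upper bounds to a linear problem.

### 3.1 Duality and Linearization

The next lemma is a Bregman counterpart of the comparison of $W_2$ with a negative Sobolev norm (Peyre, 2018). Linear interpolation of conjugate potentials is used in a similar way by Delalande and Mérigot (2023). Here we measure energy in the Hessian of the averaged potential, which removes the need for curvature bounds.

**Lemma 3.3.** *For every distribution $\mu$ on $\mathcal X$,*
$$\overline W(\mu,\mathbb P)\le\sup_{\phi,\Phi\in\mathcal S}\big\{2(\mu-\mathbb P)(\phi-\Phi)-a\,\mathcal E_\Phi(\phi-\Phi;\mathcal X)\big\}.$$

*Proof.* By (1), it suffices to bound $W_{D_\phi}$ for $\phi=\tilde\phi*\eta_\epsilon+\epsilon|x|^2/2$, where $\tilde\phi\in\mathcal C$ and $\epsilon\le d^{-1/2}$. Then $|\nabla\phi|\le2$ on $\mathcal X$. Write $D_\phi(x,y)=\phi(x)+\phi^*(\nabla\phi(y))-\langle x,\nabla\phi(y)\rangle$. Kantorovich duality gives a convex 2-Lipschitz $f$ on $\mathbb R^d$ such that
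$$W_{D_\phi}(\mu,\mathbb P)=\mu(\phi-f)-\mathbb P(\psi\circ\nabla\phi),\qquad\psi=f^*-\phi^*.\tag{4}$$
Replace $f$ by the larger function $f*\eta_\delta+\delta|x|^2/2$, with $\delta\le1$. This decreases $f^*$, so the right side of (4) drops by at most $O(\delta)$. It is enough to bound that right side for the new $f$. Now $\phi^*$ and $f^*$ are smooth, with Hessians bounded above and away from zero.

Define
$$\phi_t=(\phi^*+t\psi)^*,\qquad\Phi=\int_0^1\phi_t\,dt,\qquad g=\phi-\Phi.$$
If $q=\nabla\phi_t(x)$, then $x=(1-t)x_0+tx_1$ with $q=\nabla\phi(x_0)=\nabla f(x_1)$. Thus $|q-\epsilon x_0|\le2$ and $|q-\delta x_1|\le2$. When $|q|>2$, both $x_0$ and $x_1$ have component at least $|q|-2$ in the direction of $q$. Hence $|q|\le2+|x|$, and $\phi,\Phi\in\mathcal S$.

Fix $x$, and put $q_t=\nabla\phi_t(x)$, $A_t=\nabla^2\phi_t(x)$ and $z_t=\nabla\psi(q_t)$. The envelope theorem and differentiation of $x=\nabla\phi^*(q_t)+t\nabla\psi(q_t)$ give
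$$\partial_t\phi_t=-\psi(q_t),\qquad\partial_tq_t=-A_tz_t,\qquad\partial_t^2\phi_t=\langle z_t,A_tz_t\rangle.$$
By Taylor's formula,
$$\nabla g=\int_0^1(1-t)A_tz_t\,dt,\qquad\psi(\nabla\phi)-2g=\int_0^1(1-t)^2\langle z_t,A_tz_t\rangle\,dt.$$
The Cauchy–Schwarz inequality gives $\langle\nabla g,v\rangle^2\le(\psi(\nabla\phi)-2g)\langle v,\nabla^2\Phi\,v\rangle$ for every $v$. Taking $v=(\nabla^2\Phi)^{-1}\nabla g$ yields
$$\psi(\nabla\phi)\ge2g+\langle\nabla g,(\nabla^2\Phi)^{-1}\nabla g\rangle.$$
Convexity in $t$ gives $\Phi\le(\phi+f)/2$, that is, $\phi-f\le2g$. Insert these two inequalities into (4). $\square$

### 3.2 A Testing Theorem for Hessian Metrics

In this subsection $d=2$ and all implied constants are absolute. For an equilateral triangle $R$ with center $x_R$ and side $\ell_R$, put $R^*=B(x_R,10\ell_R)$. Partitions are understood up to null sets.

The following lemma is a quantitative relative of the upper semicontinuity of affine surface area (Lutwak, 1991).

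**Lemma 3.4.** *Let $F$ be convex on $\mathbb R^2$ and let $s=2^{-k}\le1/16$. Every equilateral triangle $R$ has a partition $\mathcal T_R$ into $O(s^{-5/2})$ triangles such that*
$$\sum_{T\in\mathcal T_R}H_F(T)\lesssim\ell_R\,|\partial F(R^*)|^{1/2}+\sqrt s\;\Delta F(R^*).$$

*Proof.* By scaling, take $\ell_R=1$, and put $L=\Delta F(R^*)$. By Lemma 2.1, after subtracting a linear function we have $|\nabla F|\lesssim L$ on $B(x_R,2)$.

Divide $R$ into $s^{-2}$ equilateral triangles $Q$ of side $s$. Let the matrix $M_Q=\nabla^2F(B(x_Q,9s))$ have eigenvalues $\lambda_1\le\lambda_2$ and orthonormal eigenvectors $e_1,e_2$. Put $\theta=\max\{\sqrt s,\sqrt{\lambda_1/\lambda_2}\}$, or $\theta=1$ if $M_Q=0$.

Cut $Q$ by lines parallel to $e_1$ at spacing $\theta s$. This gives $O(s^{-1/2})$ convex pieces, each a union of at most three triangles. These triangles form $\mathcal T_R$. Each piece lies in an ellipse centered at one of its points, with semiaxes $2s$ and $2\theta s$. The fourfold dilates of these ellipses lie in $B(x_Q,9s)$ and have bounded overlap. By (3), the total height of the triangles in $Q$ is at most a constant times
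$$\lambda_1/\theta+\theta\lambda_2\le2\sqrt{\det M_Q}+\sqrt s\operatorname{tr}M_Q.$$
Bounded overlap of the discs gives $\sum_Q\operatorname{tr}M_Q\lesssim L$.

To sum the determinants, put $\Psi=F*\eta_{16s}$. Then $M_Q\preceq Cs^2\nabla^2\Psi(x)$ for every $x\in Q$. Fix a smooth cutoff $0\le\chi\le1$ that equals one on $R$ and is supported in $B(x_R,1)$. Then
$$\sum_Q\sqrt{\det M_Q}\lesssim\int_R\sqrt{\det\nabla^2\Psi}\lesssim\Big(\int\chi\det\nabla^2\Psi\Big)^{1/2}.$$
Integration by parts gives the classical identity
$$\int\chi\det\nabla^2\Psi=\int\Big(\chi_{12}\Psi_1\Psi_2-\tfrac12\chi_{11}\Psi_2^2-\tfrac12\chi_{22}\Psi_1^2\Big),$$
where subscripts denote derivatives. By weak continuity, it also holds for $F$, with the Monge–Ampère measure on the left. On $B(x_R,1)$ both gradients are $O(L)$, and $\|\nabla\Psi-\nabla F\|_{L^1}\lesssim sL$. Subtracting the two identities gives
$$\int\chi\det\nabla^2\Psi\le|\partial F(R^*)|+CsL^2.\qquad\square$$

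For a triangle $T$, define a norm on $H^1(T)$ by
$$\|h\|_T^2=\int_T\Big(h(y)^2+\max_{x,x'\in T}\langle\nabla h(y),x-x'\rangle^2\Big)dy.$$
It is increasing in $T$, and an affine change of variables multiplies its square by the Jacobian.

**Theorem 3.5** (Testing on Triangles). *Let $T_0$ be a triangle, $\xi\in L^2(T_0)$ and $r>0$. Suppose that*
$$\Big|\int_Th\,\xi\Big|\le r\|h\|_T\quad\text{for all triangles }T\subset T_0\text{ and all }h\in H^1(T).\tag{5}$$
*Then, for all smooth $g,\Phi$ on $\mathbb R^2$ with $\nabla^2\Phi\succ0$ and all triangles $T\subset T_0$,*
$$\Big|\int_T(g-g_T)\,\xi\Big|\le Cr\big(H_\Phi(T)\,\mathcal E_\Phi(g;T)\big)^{1/2},\tag{6}$$
*where $C$ is an absolute constant.*

*Proof.* Fix $g$ and $\Phi$. Let $\kappa$ be the least constant for which (6) holds for all $T\subset T_0$. It is finite by Lemma 2.2. We prove that $\kappa\le C+\kappa/2$.

Fix $T$. An affine change of variables with Jacobian $J$ preserves (5) with $r$ replaced by $J^{1/2}r$, and then preserves $\kappa$. Multiplying $\Phi$ by a positive constant or adding a linear function also preserves $\kappa$. So assume that $T$ is equilateral of side one, that $H_\Phi(T)=1$, and that $|\nabla\Phi|\lesssim1$ on $T$.

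Let $F$ be the supremum of the tangent planes of $\Phi$ at points of $T$. It is convex and $O(1)$-Lipschitz on $\mathbb R^2$, and it equals $\Phi$ on $T$. Also $H_\Phi\le H_F$ on subsets of $T$. Let $\nu$ be the restriction of $\Delta F$ to $B(x_T,11)$. Then
$$\nu(\mathbb R^2)\lesssim1,\qquad|\partial F(\mathbb R^2)|\lesssim1.$$
We use a large parameter $K$ and a small dyadic parameter $s$. Implied constants do not depend on them.

*Step 1: the region of large curvature.* Let $U$ be the union of the open discs $B$ with $\nu(B)>K|B|$. The Vitali covering lemma gives $|U|\lesssim1/K$, and $\Delta\Phi\le K$ almost everywhere on $T\setminus U$.

Subdivide $T$ repeatedly at midpoints. Let $\mathcal R$ be the family of maximal triangles $R$ in this subdivision with $B(x_R,20\ell_R)\subset U$. They partition $T\cap U$. For large $K$ we have $T\notin\mathcal R$, so maximality gives
$$20\ell_R\le\operatorname{dist}(x_R,U^c)\le41\ell_R.$$
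Consequently the discs $R^*$ have bounded overlap, and two that intersect have comparable radii. If $B(x_{R'},\ell_{R'})$ meets $R$, then $\ell_{R'}/\ell_R\in\{\frac12,1,2\}$ and $R'\subset R^*$. Since $B(x_R,42\ell_R)$ meets $U^c$,
$$\nu(R^*)\lesssim K\ell_R^2.\tag{7}$$

*Step 2: the Euclidean part of $g$.* We use the Calderón–Zygmund decomposition for Sobolev functions (Auscher, 2007), with the exceptional set determined by $\Phi$. Choose a partition of unity $(\chi_R)_{R\in\mathcal R}$ on $T\cap U$, with $\chi_R$ supported in $B(x_R,\ell_R)$ and $|\nabla\chi_R|\lesssim1/\ell_R$. Set
$$G=g-\sum_R\chi_R(g-g_R).$$
The Poincaré inequality on the convex set $R^*\cap T\supset R$ gives
$$\int_{R^*\cap T}|g-g_R|\lesssim\ell_R\int_{R^*\cap T}|\nabla g|.\tag{8}$$
Hence the series converges in $W^{1,1}(T)$, and $\|G-g_T\|_{L^1(T)}\lesssim\int_T|\nabla g|\lesssim\mathcal E(T)^{1/2}$. Almost everywhere off $U$ we have $G=g$ and $\nabla G=\nabla g$.

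On $R$ we have $G-g_R=\sum_{R'}\chi_{R'}(g_{R'}-g_R)$. By (8), (2) and (7),
$$|G-g_R|+\ell_R|\nabla G|\lesssim\ell_R^{-1}\int_{R^*\cap T}|\nabla g|\lesssim\big(K\mathcal E(R^*\cap T)\big)^{1/2}\quad\text{on }R.$$
Using (2) off $U$ and bounded overlap on $U$, we obtain $\int_T|\nabla G|^2\lesssim K\mathcal E(T)$. Therefore
$$\|G-g_T\|_T\lesssim(K\mathcal E(T))^{1/2},\qquad\sum_R\|G-g_R\|_R\lesssim\sum_R\ell_R\big(K\mathcal E(R^*\cap T)\big)^{1/2}\lesssim(K\mathcal E(T))^{1/2}.$$
Now
$$g-g_T=(G-g_T)-\sum_R1_R(G-g_R)+\sum_R1_R(g-g_R).$$
Applying (5) on $T$ and on each $R$ gives
$$\Big|\int_T(g-g_T)\xi\Big|\le Cr(K\mathcal E(T))^{1/2}+\sum_R\Big|\int_R(g-g_R)\xi\Big|.\tag{9}$$

*Step 3: contraction.* Partition each $R$ by Lemma 3.4, and write
$$\int_R(g-g_R)\xi=\sum_{T'\in\mathcal T_R}(g_{T'}-g_R)\int_{T'}\xi+\sum_{T'\in\mathcal T_R}\int_{T'}(g-g_{T'})\xi.\tag{10}$$
By (5) with $h=1$, Cauchy–Schwarz and Lemma 2.2, the first sum has absolute value at most
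$$r\sum_{T'}|T'|^{1/2}|g_{T'}-g_R|\lesssim rs^{-5/4}\|g-g_R\|_{L^2(R)}\lesssim rs^{-5/4}\big(H_\Phi(R)\mathcal E(R)\big)^{1/2}.$$
Lemma 2.1 gives $\sum_RH_\Phi(R)\lesssim\sum_R\nu(R^*)\lesssim1$. These terms therefore contribute $O(rs^{-5/4}\mathcal E(T)^{1/2})$ to (9).

For the second sum in (10), Lemma 3.4 and bounded overlap give
$$\sum_R\sum_{T'\in\mathcal T_R}H_\Phi(T')\lesssim\Big(\sum_R\ell_R^2\Big)^{1/2}\Big(\sum_R|\partial F(R^*)|\Big)^{1/2}+\sqrt s\sum_R\nu(R^*)\lesssim K^{-1/2}+\sqrt s.$$
Fix absolute values of $K$ and $s$ for which the left side is at most $1/4$. The triangles $T'$ have disjoint interiors. By the definition of $\kappa$ and Cauchy–Schwarz, their total contribution to (9) is at most $\frac12\kappa r\,\mathcal E(T)^{1/2}$.

Thus (6) holds on $T$ with constant $C+\kappa/2$. Since $T$ was arbitrary, $\kappa\le2C$. $\square$

### 3.3 Concentration in the Plane

We verify (5) for a smoothed sample by Fourier truncation, as in Bobkov and Ledoux (2021). The union bound over triangles adds a term of the same order as the mean, so no logarithm is lost.

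We use Talagrand's inequality in the following form (Bousquet, 2002). Let $Z=\sup_f(\mathbb P_n-\mathbb P)(f)$ over a separable symmetric class with $\mathbb P(f^2)\le\sigma^2$ and $|f|\le M$. Then, with probability at least $1-e^{-u}$,
$$Z\lesssim\mathbb EZ+\sigma\sqrt{u/n}+Mu/n.\tag{11}$$

*Proof of Theorem 3.2.* Put $r^2=(\log n+t)/n$. Since $\overline W\le2\sqrt2$, assume $r\le1$. Let $u=C_0nr^2$, where $C_0$ is a large absolute constant.

*Step 1: smoothing.* Divide $\mathcal X$ into squares $Q$ of side $\ell=1/\lceil1/r\rceil\asymp r$. Let $\Lambda$ be the orthogonal projection of $L^2(\mathcal X)$ onto the functions that are affine on each square. Then $\|\Lambda h\|_{L^\infty(Q)}\lesssim\ell^{-2}\|h\|_{L^1(Q)}$. Define $\xi$ by
$$\int h\,\xi=(\mathbb P_n-\mathbb P)(\Lambda h),\qquad h\in L^2(\mathcal X).$$
It has integral zero, and $|\xi|\lesssim\ell^{-2}(\mathbb P_n+\mathbb P)(Q)$ on $Q$. Chernoff's bound gives $\Pr\{n\mathbb P_n(Q)>2n\mathbb P(Q)+u\}\le e^{-u}$. So, outside an event of probability $O(ne^{-u})$,
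$$\max_Q(\mathbb P_n+\mathbb P)(Q)\lesssim r^2,\qquad\|\xi\|_\infty\lesssim1.\tag{12}$$

*Step 2: one triangle.* We claim that for a fixed triangle $T\subset\mathcal X$, when (12) holds and outside a further event of probability $e^{-u}$,
$$\Big|\int_Th\,\xi\Big|\lesssim r\|h\|_T\quad\text{for all }h\in H^1(T).\tag{13}$$
If $|T|\le r^2$, this follows from (12) and Cauchy–Schwarz. Otherwise put $N=|T|^{1/2}/r\in[1,1/r]$.

Let $A$ be an affine map from $T$ onto a fixed triangle inside $(0,1)^2$. Let $(e_k)_{k\in\mathbb Z^2}$ be the real trigonometric basis, and put $h_k=|T|^{-1/2}1_T\,e_k\circ A$. Extending $h\circ A^{-1}$ to a periodic $H^1$ function gives
$$1_Th=\sum_kc_kh_k,\qquad\sum_k(1+|k|^2)c_k^2\lesssim\|h\|_T^2.$$
For any coefficients, $\|\sum c_kh_k\|_{L^2}^2\lesssim\sum c_k^2$. The sum of the terms with $|k|>N$ thus has $L^1$ norm $\lesssim|T|^{1/2}N^{-1}\|h\|_T=r\|h\|_T$, and (12) controls its contribution.

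For the other terms, apply (11) to the class
$$\Big\{\sum_{|k|\le N}c_k\Lambda h_k:\ \sum_{|k|\le N}(1+|k|^2)c_k^2\le1\Big\}.$$
Since $\sum_{|k|\le N}(1+|k|^2)^{-1}\lesssim\log(2N)$, we have
$$\mathbb EZ^2=\sum_{|k|\le N}\frac{\operatorname{Var}_{\mathbb P}(\Lambda h_k)}{n(1+|k|^2)}\lesssim\frac{\log n}n\le r^2,\qquad\sigma\lesssim1,\qquad M\lesssim\frac{\sqrt{\log(2N)}}{Nr}\lesssim\frac1r.$$
Hence $Z\lesssim r$, which proves (13).

*Step 3: all triangles.* Take a union bound over the $O(n^{12})$ triangles with vertices in the grid of mesh $1/(20n^2)$. For large $C_0$, the total failure probability, including that of (12), is at most $e^{-t}$.

Let $T$ be any triangle with $|T|>r^2$, and put $\delta=r^2/4$. Its three corner copies of ratio $\delta$ have inradius at least $r^4/8>1/(20n^2)$, so each contains a grid point. These points span a triangle $T'\subset T$. The matrix of their barycentric coordinates is stochastic with diagonal entries at least $1-\delta$. By Gershgorin's theorem, $|T'|\ge(1-2\delta)^3|T|$, and so $|T\setminus T'|\le r^2$. Using (13) on $T'$ and (12) on $T\setminus T'$ proves (13) on $T$.

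*Step 4: conclusion.* Split $\mathcal X$ along a diagonal into $T_1$ and $T_2$. For smooth $g$,
$$\int g\,\xi=\sum_{i=1}^2\Big[\int_{T_i}(g-g_{T_i})\xi+(g_{T_i}-g_{\mathcal X})\int_{T_i}\xi\Big].$$
Every $\Phi\in\mathcal S$ has $H_\Phi(\mathcal X)\lesssim1$ and $\Delta\Phi(\mathcal X)\lesssim1$. Bound the first term by Theorem 3.5, and the second by (13), the Poincaré inequality and (2). This gives
$$\Big|\int g\,\xi\Big|\lesssim r\,\mathcal E_\Phi(g;\mathcal X)^{1/2}\quad\text{for all smooth }g\text{ and all }\Phi\in\mathcal S.\tag{14}$$

Since $\Lambda$ fixes affine functions, every $F\in\mathcal S$ satisfies
$$\|F-\Lambda F\|_{L^\infty(Q)}\lesssim H_F(Q)\lesssim\Delta F(B(x_Q,4\ell)),$$
where $x_Q$ is the center of $Q$. These bounds sum to $O(1)$. By (12) and (14), for $g=\phi-\Phi$ with $\phi,\Phi\in\mathcal S$,
$$|(\mathbb P_n-\mathbb P)(g)|\lesssim r^2+r\,\mathcal E_\Phi(g;\mathcal X)^{1/2}.$$
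Lemma 3.3 now gives $\overline W(\mathbb P_n,\mathbb P)\lesssim r^2$. $\square$

### 3.4 Moment Estimates in All Dimensions

For $d\ge3$, there are too few convex functions to place curvature on the atypical cells of a sample. The next lemma makes this precise.

Let $\mathcal D_j$ be the dyadic cubes in $\mathcal X$ of side $\ell_j=2^{-j}$. For $Q\in\mathcal D_j$, let $\chi_Q\ge0$ be a translated and rescaled copy of a fixed smooth cutoff, equal to one on $B(x_Q,4\sqrt d\,\ell_j)$. Let $\mathcal F=\{\phi+\Phi:\phi,\Phi\in\mathcal S\}$, and define
$$w_Q(F)=\int\chi_Q\,\Delta F,\qquad\zeta_Q=\sqrt{n/|Q|}\,(\mathbb P_n-\mathbb P)(Q),\qquad Y_j=\sup_{F\in\mathcal F}\sum_{Q\in\mathcal D_j}w_Q(F)(1+|\zeta_Q|)^2.$$

**Lemma 3.6.** *If $d\ge3$ and $n\ell_j^d\ge1$, then $\mathbb EY_j\lesssim1$.*

*Proof.* Write $\ell=\ell_j$. Integration by parts gives
$$\sum_Qw_Q(F)\lesssim1,\qquad w_Q(F)\le C_1\ell^{d-1},\qquad|w_Q(F)-w_Q(F')|\lesssim\ell^{d-2}\|F-F'\|_\infty,$$
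where the norm is taken on a fixed cube containing the supports of all the cutoffs.

By Bronshtein (1976), uniformly bounded, uniformly Lipschitz convex functions on a cube have $\epsilon$-entropy $O(\epsilon^{-d/2})$ in this norm. Normalize $F(0)=0$. For each $k\ge0$ with $2^k\le C_1/\ell$, take a net of $\mathcal F$ at accuracy $c2^k\ell^2$, with $c$ small. Let $L_k(F)$ be the set of cubes on which a nearest net point has weight greater than $\frac34 2^k\ell^d$. Then
$$\{Q:w_Q(F)>2^k\ell^d\}\subset L_k(F)\subset\{Q:w_Q(F)>2^{k-1}\ell^d\}.\tag{15}$$
The family $\mathcal L_k$ of possible sets $L_k(F)$ satisfies $\log(1+\#\mathcal L_k)\lesssim\ell^{-d}2^{-kd/2}$.

Fix an integer $t\ge1$ and a sign, and let $\mathcal A=\{Q:\pm\zeta_Q>t\}$. Bernstein's inequality gives $\Pr(Q\in\mathcal A)\le p:=e^{-c't}$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so $\mathbb Ee^{\#(\mathcal A\cap L)}\le e^{2p\#L}$ for every fixed $L$. Put
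$$V_k=\max_{L\in\mathcal L_k}\big(\#(\mathcal A\cap L)-2p\,\#L\big)_+.$$
Jensen's inequality gives $\mathbb EV_k\le\log(1+\#\mathcal L_k)$. Since also $V_k\le\#\mathcal A$,
$$\mathbb EV_k\lesssim\ell^{-d}\min\{p,2^{-kd/2}\}.$$
The two inclusions in (15) give, for every $F$,
$$\sum_{Q\in\mathcal A}w_Q(F)\le\ell^d\#\mathcal A+\sum_k2^k\ell^d\,\#(\mathcal A\cap L_k(F))\lesssim\ell^d\#\mathcal A+p+\sum_k2^k\ell^dV_k.$$
Because $d>2$, the right side has expectation $O(p^{1-2/d})$. Finally, use $(1+|\zeta|)^2\lesssim1+\sum_{t\ge1}t\,1_{\{|\zeta|>t\}}$ and sum over $t$ and both signs. $\square$

*Proof of Theorem 3.1.* For $d=2$, the upper bound follows by integrating Theorem 3.2. In the other dimensions we apply Lemma 3.3. Let $g=\phi-\Phi$ with $\phi,\Phi\in\mathcal S$.

For $d=1$, let $K_n$ be the Kolmogorov distance between $\mathbb P_n$ and $\mathbb P$. Integration by parts and (2) give $|(\mathbb P_n-\mathbb P)(g)|\lesssim K_n\mathcal E(\mathcal X)^{1/2}$. Thus $\overline W\lesssim K_n^2$, and $\mathbb EK_n^2\lesssim1/n$ by the Dvoretzky–Kiefer–Wolfowitz inequality.

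For $d\ge3$, choose $J$ so that $\ell=\ell_J$ satisfies $1\le n\ell^d<2^d$. Write $w_Q=w_Q(\phi+\Phi)$, and let $\hat Q$ be the parent of $Q$. Then
$$(\mathbb P_n-\mathbb P)(g)=\sum_{j=1}^J\sum_{Q\in\mathcal D_j}(g_Q-g_{\hat Q})(\mathbb P_n-\mathbb P)(Q)+\sum_{Q\in\mathcal D_J}\int_Q(g-g_Q)\,d(\mathbb P_n-\mathbb P).$$
The Poincaré inequality and (2) give $|g_Q-g_{\hat Q}|\lesssim\ell_j^{1-d}(w_Q\mathcal E(\hat Q))^{1/2}$.

For $Q\in\mathcal D_J$, bound $\sup_Q|\nabla g|$ by the mean of $|\nabla g|$ plus the oscillations of $\nabla\phi$ and $\nabla\Phi$. By (2) and Lemma 2.1,
$$\sup_Q|g-g_Q|\lesssim\ell^{1-d}(w_Q\mathcal E(Q))^{1/2}+\ell^{2-d}w_Q.$$
For these cubes we also have $(\mathbb P_n+\mathbb P)(Q)\lesssim\ell^d(1+|\zeta_Q|)$.

Apply Cauchy–Schwarz at each level, and use $n^{-1/2}\ell_j^{1-d/2}\le\ell\,2^{-(J-j)/2}$. This gives
$$|(\mathbb P_n-\mathbb P)(g)|\lesssim\ell\,\mathcal E(\mathcal X)^{1/2}\sum_{j=0}^J2^{-(J-j)/2}Y_j^{1/2}+\ell^2Y_J.$$
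Hence $\overline W\lesssim\ell^2\sum_j2^{-(J-j)/2}Y_j$. By Lemma 3.6, its expectation is $O(n^{-2/d})$.

The lower bounds follow from $\overline W\gtrsim W_2^2\ge W_1^2$. For $d=1$, compare the means of $\mathbb P_n$ and $\mathbb P$. For $d\ge3$, any $n$ balls of radius $cn^{-1/d}$ carry at most half of the mass of $\mathbb P$.

For $d=2$ and the uniform distribution $\lambda$, Ajtai et al. (1984) give $\mathbb EW_1(\lambda_m,\lambda)\gtrsim\sqrt{(\log m)/m}$. In general, write $\mathbb P=a\lambda+(1-a)\mathbb P'$ and condition on which observations come from $\lambda$. If there are $m$ of them, then $\mathbb P_n-\mathbb P=X+X'$, where $X=\frac mn(\lambda_m-\lambda)$ is centered and independent of $X'$. In the Kantorovich norm, Jensen's inequality gives $\mathbb E\|X'\|\le\mathbb E\|X+X'\|$, so $\mathbb E\|X+X'\|\ge\frac12\mathbb E\|X\|$. Averaging over the binomial variable $m$ finishes the proof. $\square$

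## 4 Applications

### 4.1 One Coupling for All Generators

Theorems 3.1 and 3.2 apply to any convex Lipschitz generator selected from the sample, after division by its Lipschitz constant. In fact the coupling can be fixed before the generator is selected.

**Corollary 4.1.** *For each sample there is a coupling $\pi_n\in\Pi(\mathbb P_n,\mathbb P)$ with*
$$\sup_{\phi\in\mathcal C}\int D_\phi\,d\pi_n=\overline W(\mathbb P_n,\mathbb P).$$
*In particular, the expectation of this supremum has order $\tau_d(n)$.*

*Proof.* The set $\Pi(\mathbb P_n,\mathbb P)$ is convex and weakly compact, and the smooth members of $\mathcal C$ form a convex set. On their product, $\int D_\phi\,d\pi$ is affine and continuous in each variable. The minimax theorem (Sion, 1958) gives $\min_\pi\sup_\phi=\sup_\phi\min_\pi$. By (1), both suprema extend to $\mathcal C$. $\square$

### 4.2 Uniform Linearization of the Quadratic Cost

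Every distribution $\mathbb Q$ on the closed unit ball is the image of $\mathbb P$ under $\nabla\phi_{\mathbb Q}$ for some $\phi_{\mathbb Q}\in\mathcal C$ (Brenier, 1991). The remainder in the first-order expansion of the empirical cost is
$$\operatorname{Rem}_n(\mathbb Q)=W_2^2(\mathbb P_n,\mathbb Q)-W_2^2(\mathbb P,\mathbb Q)-(\mathbb P_n-\mathbb P)\big(|x|^2-2\phi_{\mathbb Q}\big).$$

**Corollary 4.2.** *The remainder is nonnegative, and*
$$\mathbb E\sup_{\mathbb Q}\operatorname{Rem}_n(\mathbb Q)\asymp\tau_d(n),$$
*where $\mathbb Q$ ranges over all distributions on the closed unit ball.*

*Proof.* Put $\phi=\phi_{\mathbb Q}$. As in the decomposition lemma of Guo et al. (2018),
$$|x-\nabla\phi(y)|^2=2D_\phi(x,y)+\big(|x|^2-2\phi(x)\big)+\big(|\nabla\phi(y)|^2-2\phi^*(\nabla\phi(y))\big).$$
Every coupling of a distribution $\mu$ with $\mathbb Q$ lifts to a coupling of $\mu$ with $\mathbb P$. Minimize over couplings for $\mu=\mathbb P_n$ and for $\mu=\mathbb P$, and subtract. This gives $\operatorname{Rem}_n(\mathbb Q)=2W_{D_\phi}(\mathbb P_n,\mathbb P)$. Every $\phi\in\mathcal C$ arises from some $\mathbb Q$, so the supremum equals $2\overline W(\mathbb P_n,\mathbb P)$. $\square$

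The target may be singular or depend on the sample, and its Brenier map may be discontinuous.

## 5 Conclusion

For densities bounded above and below on a cube, the worst Lipschitz generator has the same statistical rate as the quadratic one. In the plane, this holds because the bound on the Monge–Ampère mass reduces all Hessian metrics to affine copies of the Euclidean metric.

Our results concern the order $(\mathbb P_n,\mathbb P)$ used in the moment estimates of Guo et al. (2018). They do not cover the reversed order, or generators with unbounded gradient such as $x\log x$ near zero. The coupling in Corollary 4.1 comes from a minimax argument, and we do not know whether the optimal quadratic coupling attains the same uniform rate.

## References

M. Ajtai, J. Komlós, and G. Tusnády. On optimal matchings. *Combinatorica*, 4, 1984.

L. Ambrosio, F. Stra, and D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probability Theory and Related Fields*, 173, 2019.

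P. Auscher. On necessary and sufficient conditions for $L^p$-estimates of Riesz transforms associated to elliptic operators on $\mathbb R^n$ and related estimates. *Memoirs of the AMS*, 186, 2007.

S. Bobkov and M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. *Annals of Applied Probability*, 31, 2021.

O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334, 2002.

Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics*, 44, 1991.

E. M. Bronshtein. $\epsilon$-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17, 1976.

G. Carlier and C. Jimenez. On Monge's problem for Bregman-like cost functions. *Journal of Convex Analysis*, 14, 2007.

L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, and G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*, 2020.

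A. Delalande and Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Mathematical Journal*, 172, 2023.

A. Figalli. *The Monge–Ampère Equation and Its Applications*. European Mathematical Society, 2017.

N. García Trillos and D. Slepčev. On the rate of convergence of empirical measures in $\infty$-transportation distance. *Canadian Journal of Mathematics*, 67, 2015.

X. Guo, J. Hong, T. Lin, and N. Yang. Relaxed Wasserstein, with applications to GANs and distributionally robust optimization. Preprint, 2018.

K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 11, 1983.

A. S. Kainth, C. Rankin, and T.-K. L. Wong. Bregman–Wasserstein divergence: geometry and applications. *ArXiv Preprint: 2302.05833*, 2023.

T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 9, 1989.

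E. Lutwak. Extended affine surface area. *Advances in Mathematics*, 85, 1991.

T. Manole, S. Balakrishnan, J. Niles-Weed, and L. Wasserman. Plugin estimation of smooth optimal transport maps. *Annals of Statistics*, 52, 2024.

T. Manole and J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. *Annals of Applied Probability*, 34, 2024.

R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: Control, Optimisation and Calculus of Variations*, 24, 2018.

P. Shor and J. Yukich. Minimax grid matching and empirical measures. *Annals of Probability*, 19, 1991.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

Y. Xu. Random matching between distinct distributions in two dimensions. *ArXiv Preprint: 2610.40509*, 2026.
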